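# Validation Size Separates Shapley from Banzhaf and Leave-One-Out in Dataset Valuation for Smooth Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Data values are commonly computed from accuracy on a finite validation set. We determine how the size $m$ of this set must grow with the number $I$ of data owners if the values are to order the owners by their first-order effect on population accuracy. We assume i.i.d. datasets of bounded size, a fixed learner with locally smooth margins, and a regular decision boundary with a non-lattice condition. Regularized logistic regression with bounded, smoothly distributed features is the basic example.

Our main result is a necessary and sufficient condition that covers every semivalue whose weights do not accumulate at the grand coalition. The Shapley value succeeds whenever $m\to\infty$, however slowly. The Banzhaf value succeeds if and only if $m/\sqrt I\to\infty$. By a separate argument, leave-one-out succeeds if and only if $m/I\to\infty$. We characterize the fixed semivalues without a leave-one-out component that share the guarantee of the Shapley value. Finally, we show that the leading term of the Shapley value is proportional to $\log\min(I,m^2)/I$, and that the remainder has a 1-stable limit law when $1\ll m\ll\sqrt I$.

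## 1 Introduction

When several owners pool their datasets to train a model, a valuation rule decides how much credit each receives. The most common rules average an owner's marginal contributions and differ only in the coalition sizes they use. Leave-one-out uses the largest coalition, the Banzhaf value [4] uses about half of the owners, and the Shapley value [2] treats all sizes equally.

Tamine, Heymann, Vono and Loiseau [1] studied this problem for a growing number $I$ of owners. For a smooth utility, they showed that an owner's marginal contribution to $k$ others is approximately a first-order signal divided by $k$. Summing over $k$ gives a Shapley value of order $\log I/I$. This raises a question. The same expansion makes the Shapley, Banzhaf and leave-one-out values asymptotically proportional, so the expensive rule seems to add nothing to the cheap one. In experiments, however, the Shapley value is much more informative than leave-one-out [2, 3].

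We show that the rules do differ once the utility is accuracy on $m$ validation examples, as it typically is in those experiments. This utility is a step function, so the expansion does not apply to it.

The mechanism is as follows. For $k\le I/2$, training on $k$ random owners perturbs the margins by about $k^{-1/2}$, so about $m/\sqrt k$ validation examples can change status. Coalitions of size $k$ therefore reveal the signal only when $1\ll k\ll m^2$. The Banzhaf value misses this range unless $m^2\gg I$. The harmonic sum found in [1] gives the same weight to every dyadic range of sizes. For the Shapley value, the informative ranges therefore outweigh the others however small $m$ is compared with $I$, provided that $m\to\infty$.

Our contributions are the following. All hold under Assumptions 2.1–2.3, with $m\to\infty$.

- **(a)** We give a necessary and sufficient condition for consistent ranking (Theorem 3.2). It covers all semivalues whose weights do not accumulate at the grand coalition, including weights tuned to $I$ and $m$.
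- **(b)** We characterize the fixed semivalues in this class that are consistent for every $m\to\infty$ (Theorem 4.2). The Shapley value is one of them. The Banzhaf value needs exactly $m\gg\sqrt I$, and leave-one-out needs exactly $m\gg I$ (Corollary 4.3). Both lower bounds hold already for logistic regression with overlapping classes.
- **(c)** We find the leading term of the Shapley value and the limit law of the remainder for every limit of $m/\sqrt I$ (Theorem 5.1). The factor $\log I$ of [1] becomes $\log\min(I,m^2)$.

**Related works.** The large-sample analyses in [1, 5, 6] and the expansions in [7] use smooth evaluation criteria. Liu et al. [5] obtain population limits for all semivalues under a different scaling of the regularizer. Jia et al. [8] compare the Shapley value with leave-one-out through order preservation for nearest neighbors. Wang and Jia [4] prove that the Banzhaf value best resists worst-case perturbations of the utility. Validation error is shared across coalitions, and it leads to a different comparison. Shen et al. [9] trace shifts in Shapley values to validation examples near the boundary, and Diehl and Wilson [10] document sensitivity to small coalitions. We know of no earlier characterization of the validation size that a semivalue requires.

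A single validation example defines a nonlinear threshold game with signed weights. Linear games with positive weights are studied in [11–13]. The smoothing of an indicator by subsampling appears in the analysis of bagging [14]. Our local limit lemma combines a conditioning technique for nonlinear statistics [15] with the Fourier method of [16]. Poisson series for stable laws are classical [17].

**Notation.** We write $[I]=\{1,\dots,I\}$, and $\mathsf n_\sigma$ for the density of $N(0,\sigma^2)$. The constant $C$ may change from line to line. Limits are taken as $I\to\infty$, with $m=m_I\to\infty$. Results hold for almost every sequence of owners, and $\mathbb P$ refers to the validation sample alone.

## 2 Problem Setup

### 2.1 The accuracy game

Owner $j$ holds a multiset $D_j$ of $n_j$ datapoints. Let $\varphi$ be a measurable feature map into a separable Hilbert space $\mathcal H$. For a coalition $S$, let $\mu_S$ be the average of $\varphi$ over its pooled data, with $\mu_\emptyset=0$ and $\mu_j=\mu_{\{j\}}$. We use the population model of [1].

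**Assumption 2.1 (Owners).** The map $\varphi$ is bounded, and $D_1,D_2,\dots$ are i.i.d. with $1\le n_j\le n_{\max}$.

Set
$$\bar n=\mathbb E n_1,\qquad \mu^\star=\frac{\mathbb E[n_1\mu_1]}{\bar n},\qquad d_j=\frac{n_j}{\bar n}(\mu_j-\mu^\star).$$

For a labeled example $x$, let $f_x(\mu_S)$ be the margin at $x$ of the classifier trained by $S$. The example is classified correctly when this margin is positive. Validation examples $x_1,\dots,x_m$ are i.i.d. from a law $Q$, independently of the owners. The utility and the population accuracy are
$$v(S)=\frac1m\sum_{a=1}^m\mathbf 1\{f_{x_a}(\mu_S)>0\},\qquad A(\mu)=Q\big(f_x(\mu)>0\big).$$

### 2.2 Semivalues

Let $S_t$ contain each owner in $[I]\setminus\{i\}$ independently with probability $t$. A probability measure $\xi$ on $[0,1]$ defines the semivalue [18]
$$\phi_i^\xi=\int\mathbb E_{S_t}\big[v(S_t\cup\{i\})-v(S_t)\big]\,\xi(dt).$$
The uniform measure gives the Shapley value [19], which we denote by $\phi_i$. The measures $\delta_{1/2}$ and $\delta_1$ give the Banzhaf value and leave-one-out. The density proportional to $t^{\beta-1}(1-t)^{\alpha-1}$ gives Beta$(\alpha,\beta)$-Shapley [3].

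We allow $\xi=\xi_I$ to depend on $I$. Such a sequence is *admissible* if
$$\lim_{t_1\uparrow1}\ \limsup_{I}\ \xi_I(t_1,1]=0.$$
Every fixed $\xi$ with $\xi(\{1\})=0$ is admissible.

### 2.3 Smooth margins and the decision boundary

**Assumption 2.2 (Smooth margins).** The map $(x,\mu)\mapsto f_x(\mu)$ is measurable. On an open ball $\mathcal B$ centered at $\mu^\star$, the functions $f_x$ and $A$ are differentiable, with gradients that are bounded and Lipschitz uniformly in $x$.

Write $w_x=\nabla f_x(\mu^\star)$ and $\sigma(w)^2=\mathbb E\langle w,d_1\rangle^2$. Call $w$ *non-arithmetic* if there is no $h>0$ such that $\langle w,d_1\rangle\in h\mathbb Z$ almost surely.

**Assumption 2.3 (Regular boundary).**

(a) For all $\mu\in\mathcal B$ and $\varepsilon>0$, we have $Q(|f_x(\mu)|\le\varepsilon)\le C\varepsilon$.

(b) There is a finite measure $\Lambda$ on $\mathcal H$ such that, for every $B<\infty$ and every bounded continuous $h$,
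$$\frac1{\varepsilon}\,\mathbb E_Q\Big[h\Big(\frac{f_x(\mu)}{\varepsilon},w_x\Big);\ |f_x(\mu)|\le B\varepsilon\Big]\longrightarrow\int_{-B}^B\!\int h(\Gamma,w)\,\Lambda(dw)\,d\Gamma$$
as $\mu\to\mu^\star$ and $\varepsilon\downarrow0$.

(c) For some $\gamma_0,\sigma_0>0$, we have $\sigma(w_x)\ge\sigma_0$ whenever $|f_x(\mu^\star)|\le\gamma_0$. Moreover, $\Lambda$-almost every $w$ is non-arithmetic.

The measure $\Lambda$ describes the gradients of the examples on the decision boundary. These assumptions cover standard training procedures.

**Proposition 2.4 (Empirical risk minimization).** Let the datasets be i.i.d. of bounded size. Suppose each coalition minimizes its average loss $L(\theta,z)$ over a closed ball $\Theta\subset\mathbb R^p$, and classifies a feature vector $\zeta$ by the sign of a smooth score $\mathsf s(\theta,\zeta)$. Assume that:

- $L$ is smooth in $\theta$, with derivatives of each order bounded uniformly in $z$;
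- the population risk has a unique minimizer $\theta^\star$, which is interior and has an invertible Hessian;
- in each class, the validation features have a compactly supported $C^2$ density;
- $\nabla_\zeta\mathsf s(\theta^\star,\zeta)\ne0$ on the surface $\mathsf s(\theta^\star,\zeta)=0$.

Then Assumptions 2.1, 2.2 and 2.3(a,b) hold for a suitable $\varphi$. For ridge-regularized logistic regression with an intercept and a nonzero population slope, Assumption 2.3(c) also holds, provided that the features of a dataset have a joint density given its size and labels.

The proof is in Appendix B.5. From now on, a *model* is any specification that satisfies Assumptions 2.1–2.3.

## 3 Asymptotic Characterization of Consistent Semivalues

**Definition 3.1 (Signal and consistency).** The *signal* of owner $i$ is $c_i=\langle\nabla A(\mu^\star),d_i\rangle$. The sequence $(\xi_I,m_I)$ is *consistent* if, in every model and for almost every sequence of owners,
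$$c_i>c_j\quad\Longrightarrow\quad\mathbb P\big(\phi_i^{\xi}>\phi_j^{\xi}\big)\to1.$$
A pair with $c_i>c_j$ is *contested* if $\Lambda\{w:\langle w,d_j-d_i\rangle>0\}>0$.

The signal is that of [1] for the utility $A$, with the factor $n_i/\bar n$ included. This target favors none of the three standard rules: with $A$ in place of $v$, all three eventually order owners by $c_i$ (Lemma A.4).

A pair is contested when some part of the boundary prefers the owner who is worse overall. In Proposition 2.4, changing the label of $x$ changes the sign of $w_x$. So if the two class densities are positive at the same points of the decision surface, every pair with $c_i>c_j$ is contested.

To state the criterion, write $k=It$ for the typical coalition size. Marginal contributions at size $k$ are of order $1/(1+k)$. Beyond $k\approx m^2$ they are damped exponentially, because the nearest validation example lies at distance about $1/m$ from the boundary. For $\eta>0$, we therefore define the probability measure
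$$\pi_\eta(dt)=\frac1{Z_\eta}\,\frac{e^{-\eta k/m^2}}{1+k}\,\xi_I(dt),$$
where $Z_\eta$ is the normalizing constant. Both $\pi_\eta$ and $Z_\eta$ depend on $I$.

**Theorem 3.2 (Consistency criterion).** Let $(\xi_I)$ be admissible and let $m\to\infty$. Then $(\xi_I,m_I)$ is consistent if and only if, for every $\eta>0$:

- **(C1)** $k\to\infty$ in $\pi_\eta$-probability;
- **(C2)** $k/m^2\to0$ in $\pi_\eta$-probability.

More precisely:

(a) If both conditions hold for every $\eta$, then $\phi_i^\xi/Z_1\to c_i$ in probability, in every model.

(b) If (C2) fails for some $\eta$, then in every model, every contested pair satisfies $\limsup_I\mathbb P(\phi_i^\xi<\phi_j^\xi)>0$.

(c) If (C1) fails for some $\eta$, the same failure occurs for some pair with $c_i>c_j$ in an explicit model with a one-dimensional threshold classifier.

The proof is in Appendix B.1. Part (b) is the delicate one. When $m\ll\sqrt I$, Banzhaf values are exponentially small in $I/m^2$, but they still define a ranking. To show that this ranking can be wrong, we need a local lower bound on pivot probabilities throughout the moderate deviation range.

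## 4 Implications for Standard Valuation Rules

Theorem 3.2 shows that a rule can be tuned to a given validation size. For instance, $\xi_I=\delta_{k/I}$ is consistent if $1\ll k\ll m^2$ and $k\le I/2$. We now identify the rules that need no tuning.

**Definition 4.1 (Flat semivalue).** Let $\rho(t)=\xi[0,t]/t$ and $G(s,t)=\int_s^t\rho(r)\,dr/r$. The measure $\xi$ is *flat* if
$$\rho(s)+\rho(t)=o\big(G(s,t)\big)\qquad\text{as }t/s\to\infty,\quad 0<s<t\le1.$$

Flatness says that the two ends of any long range of scales carry a negligible share of its weight. For the Shapley value, $\rho=1$ and $G(s,t)=\log(t/s)$. More generally, $\xi$ is flat whenever $\xi[0,t]\asymp t$.

**Theorem 4.2 (Consistency at every validation size).** Let $\xi$ be fixed, with $\xi(\{1\})=0$. Then $(\xi,m_I)$ is consistent for every sequence $m_I\to\infty$ if and only if $\xi$ is flat.

The proof is in Appendix B.2.

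**Corollary 4.3 (Exact thresholds).** Let $m\to\infty$ and $\alpha>0$.

| Rule | Consistent |
|---|---|
| Shapley, and Beta$(\alpha,1)$ | always |
| Banzhaf, and Beta$(\alpha,\beta)$ with $\beta>1$ | if and only if $m/\sqrt I\to\infty$ |
| Leave-one-out | if and only if $m/I\to\infty$ |
| Beta$(\alpha,\beta)$ with $\beta<1$ | never |

When its condition fails, a rule in the second row reverses each contested pair, in every model, with probability that does not tend to zero. Leave-one-out likewise ties each pair. The failure in the last row is asserted only for the model of Theorem 3.2(c).

The proof is in Appendix B.3. The first row contains Beta$(16,1)$ and Beta$(4,1)$, the two rules with the best average scores in the label-noise experiments of [3].

## 5 Scale and Fluctuations of the Shapley Value

We now describe the Shapley value up to an error $o_{\mathbb P}(1/I)$. For $\lambda\ge0$, define
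$$K_\lambda(\Gamma,w)=\int_0^\infty\frac{\mathsf n_{\sigma(w)}(\sqrt u\,\Gamma)}{\sqrt u\,(1+\lambda^2u)}\,du.$$
When $m/\sqrt I\to\lambda$, a validation example with margin $\Gamma/m$ and gradient $w$ adds approximately $\langle w,d_i\rangle K_\lambda(\Gamma,w)$ to $I\phi_i$. In particular, $K_0(\Gamma,w)=1/|\Gamma|$, so each example is then weighted by its inverse margin.

Let $(\Gamma_a,w_a)$ be the points of a Poisson process with intensity $d\Gamma\otimes\Lambda$, and let $\gamma_E$ be Euler's constant. Put
$$\Xi_{\lambda,B}=\sum_{|\Gamma_a|\le B}w_aK_\lambda(\Gamma_a,w_a)-\int w\,\log\frac{2e^{\gamma_E}B^2}{\sigma(w)^2}\,\Lambda(dw).$$
The proof below shows that $\Xi_\lambda=\lim_{B\to\infty}\Xi_{\lambda,B}$ exists in probability.

**Theorem 5.1 (Limit law).** In every model there are numbers $b_i$, depending only on the model and on $D_i$, with the following property. Let $m\to\infty$ and $m/\sqrt I\to\lambda\in[0,\infty]$.

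(a) If $\lambda=\infty$, then $I\phi_i-c_i\log I\to b_i$ in probability.

(b) If $\lambda<\infty$, then, jointly for any finite set of owners,
$$I\phi_i-c_i\log m^2\ \Longrightarrow\ b_i+\langle\Xi_\lambda,d_i\rangle.$$

(c) The variable $\langle\Xi_0,d_i\rangle$ is 1-stable with scale $\pi\int|\langle w,d_i\rangle|\,\Lambda(dw)$. If $c_i=0$, it is a shifted Cauchy variable.

Consequently, for every $m\to\infty$,
$$\phi_i=\frac{c_i\log\min(I,m^2)+O_{\mathbb P}(1)}{I}.$$

The proof is in Appendix B.4. While $m\ll\sqrt I$, enlarging the validation set does not reduce the limiting noise in the Shapley value. It helps by increasing the leading term.

## 6 Conclusion

The Shapley, Banzhaf and leave-one-out values order owners with distinct signals in the same way under population accuracy. To recover this order from a validation set, they need respectively $m\to\infty$, $m\gg\sqrt I$ and $m\gg I$. The advantage of the Shapley value comes from spreading its weight evenly over the scales of coalition size. Theorem 4.2 makes this explanation exact.

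**Limitations.** The learner is fixed as $I$ grows, and its margins are locally smooth. We do not treat growing dimension, trees or nearest neighbors, and we report no experiments. The relative noise of the Shapley value is of order $1/\log m$ when $m\ll\sqrt I$, so owners with close signals are separated slowly. Finally, the ranking results concern distinct signals. If $\nabla A(\mu^\star)=0$, as happens when the classifier is Bayes optimal for $Q$, all signals vanish and only Theorem 5.1 is informative.

---

**Outline.** Appendix A analyzes the game defined by one validation example. Appendix B proves the results of the main text.

## A Technical Lemmas

Put $W_j=(n_j,n_j\mu_j)\in\mathbb R\oplus\mathcal H$ and $W^\star=\mathbb EW_1$. We use Bernstein's inequality in Hilbert space [20]: a sum of independent centered vectors, each of norm at most $b$ and with total second moment at most $V$, has norm at least $s$ with probability at most $2\exp(-s^2/(2V+2bs/3))$.

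Almost every sequence of owners has the following properties, and we fix such a sequence.

- **(F1)** Along the even indices and along the odd indices, the empirical law of $d_j$ converges to the law of $d_1$ in the bounded Lipschitz metric. This is Varadarajan's theorem.
- **(F2)** $\|I^{-1}\sum_{j\le I}W_j-W^\star\|=o(1/\log I)$. This follows from Bernstein's inequality and the Borel–Cantelli lemma.
- **(F3)** For all $i$ and $l$, the average of $A(\mu_{S\cup\{i\}})-A(\mu_S)$ over the $l$-subsets of $[I]\setminus\{i\}$ converges to its mean given $D_i$. This is the strong law for U-statistics.

Throughout, $I$ is large, and
$$k=It,\qquad q=It(1-t),\qquad\gamma_x=f_x(\mu_{[I]}),\qquad\bar\gamma_x=\min(|\gamma_x|,1),\qquad\Gamma_x=m\gamma_x.$$
"Along a sequence" means that $I\to\infty$, possibly through a subsequence, with the other variables depending on $I$. We write $\mathbb P_t$ and $\mathbb E_t$ for probability and expectation over $S=S_t$. Define
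$$p_t^i(x)=\mathbb P_t\big(f_x(\mu_{S\cup\{i\}})>0\big)-\mathbb P_t\big(f_x(\mu_S)>0\big),$$
so that
$$\phi_i^\xi=\frac1m\sum_{a=1}^m\int p_t^i(x_a)\,\xi(dt).$$

Let $\epsilon_j=\mathbf 1\{j\in S\}$ and $Y_J=\sum_{j\in J}(\epsilon_j-t)W_j$. For $0\le r\le1$,
$$\mathbb E_t\|Y_J\|^2\le C|J|t(1-t),\qquad\mathbb P_t(\|Y_J\|\ge rk)\le2e^{-kr^2/C}.\tag{1}$$
Write $W_S=\sum_{j\in S}W_j=\bar W+Y$, where $\bar W=\mathbb E_tW_S$. Split $Y=Y_{\rm e}+Y_{\rm o}$ according to even and odd indices.

Finally, let $T(n,X)=kf_x(X/n)$, with $X/n$ read as $0$ if $n\le0$. Then $T(W_S)=kf_x(\mu_S)$. By Assumption 2.2 there is $r_0>0$ such that, on the ball $\|W-kW^\star\|\le r_0k$,
$$\|\nabla T\|\le C,\qquad\nabla T\text{ is }(C/k)\text{-Lipschitz},\qquad\langle\nabla T(kW^\star),W_j\rangle=g_j:=\langle w_x,d_j\rangle.\tag{2}$$
Also $\bar W/k\to W^\star$ and $T(\bar W)=k\gamma_x+O(1)$, uniformly in $t>0$ and $x$.

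**Lemma A.1 (Local limit).** Let $J$ consist of all indices in $[I]$, or of the even ones, or of the odd ones, with at most two removed. Put $q_J=|J|t(1-t)$, and let $V\in\mathbb R\oplus\mathcal H$ be deterministic.

(a) There is $r_1>0$ such that, if $|f_x(\mu^\star)|\le\gamma_0$ and $\|V-kW^\star\|\le r_1k$, then $T(V+Y_J)$ lies in any given unit interval with probability at most $C/\sqrt q$.

(b) Suppose that, along a sequence, $q\to\infty$, $V/k\to W^\star$, $T(V)/\sqrt{q_J}\to z$, and $w_x\to w$ with $w$ non-arithmetic. Then, for every bounded interval $E$,
$$\sqrt{q_J}\ \mathbb P_t\big(T(V+Y_J)\in E\big)\to|E|\,\mathsf n_{\sigma(w)}(z).$$

*Proof.* We start from the inequality
$$\frac1{|J|}\sum_{j\in J}\sin^2(ug_j/2)\ge\tau^2u^2\qquad(|u|\le U).\tag{3}$$
By (F1), the left side divided by $u^2$ is uniformly close to $\mathbb E\sin^2(u\langle w_x,d_1\rangle/2)/u^2$. In case (a), Assumption 2.3(c) and the boundedness of $g_j$ give (3) with small $U,\tau>0$ that do not depend on $x$. In case (b), the function $\mathbb E\sin^2(u\langle w,d_1\rangle/2)/u^2$ extends continuously to $\mathbb R$ and is positive. So (3) eventually holds for every $U$, with $\tau=\tau(U,w)>0$.

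Fix $0<|u|\le U$. Let $J'\subseteq J$ consist of the $\ell$ indices with the largest $\sin^2(ug_j/2)$. Put $s=\ell t(1-t)$ and $V'=V+Y_{J\setminus J'}$. Choose $r\le r_0/3$ small in terms of $\tau$, and suppose $\|V-kW^\star\|\le rk$. In case (a), this $r$ defines $r_1$.

By (1), both $\|Y_{J'}\|$ and $\|Y_{J\setminus J'}\|$ are at most $rk$, except with probability $Ce^{-k/C}$. On this event, (2) gives
$$T(V+Y_J)=T(V')+\sum_{j\in J'}(\epsilon_j-t)g_j'+O(\|Y_{J'}\|^2/k),$$
where $g_j'=\langle\nabla T(V'),W_j\rangle$. Whenever $\|Y_{J\setminus J'}\|\le rk$, we have $|g_j'-g_j|\le\tau$. Then (3) and the triangle inequality in $\ell^2$ give
$$\sum_{j\in J'}\sin^2(ug_j'/2)\ge\ell\tau^2u^2/4.$$

The indicators in $J'$ are independent of $V'$, and $|1-t+te^{\mathrm iy}|^2=1-4t(1-t)\sin^2(y/2)$. Conditioning the linearized statistic on $V'$, and bounding the remainder by (1), we obtain
$$\big|\mathbb E_te^{\mathrm iuT(V+Y_J)}\big|\le e^{-\tau^2u^2s/2}+C|u|s/k+Ce^{-k/C}.$$

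We may assume $q\ge2$. Take the least $\ell$ for which $s\ge\min(q_J,q^{1/4}u^{-2})$. Then $\int_{-U}^U|u|s\,du\le Cq^{1/4}\log q$. Since $k\ge q$,
$$\big|\mathbb E_te^{\mathrm iuT(V+Y_J)}\big|\le e^{-\tau^2u^2q_J/2}+e(u),\qquad\int_{-U}^Ue(u)\,du=O(q^{-2/3}).\tag{4}$$

Esseen's concentration inequality [21] bounds the probability of a unit interval by $C_U$ times the integral over $[-U,U]$ of the left side of (4). This proves (a).

In case (b), (1) and (2) give $T(V+Y_J)=T(V)+\langle\nabla T(V),Y_J\rangle+O_{\mathbb P_t}(1)$. By (F1) and Lindeberg's theorem, $T(V+Y_J)/\sqrt{q_J}\Rightarrow N(z,\sigma(w)^2)$. Let $h$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion, (4) and dominated convergence give
$$\sqrt{q_J}\ \mathbb E_th\big(T(V+Y_J)\big)\to\mathsf n_{\sigma(w)}(z)\int h.$$
The indicator of $E$ has majorants and minorants of this kind whose integrals are arbitrarily close to $|E|$ [22]. This proves (b). ∎

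**Lemma A.2 (Pivot probabilities).**

(a) For $t,r\in[0,1]$,
$$\mathbb E_Q\big[|p_t^i(x)|;\ |\gamma_x|\ge r\big]\le\frac{C}{1+k}\,e^{-kr^2/C}.$$

(b) For $0<t<1$,
$$|p_t^i(x)|\le\frac C{\sqrt q}\,e^{-k\bar\gamma_x^2/C},\qquad\mathbb E_Q\big[p_t^i(x)^2\big]\le\frac{C}{q\sqrt k}.$$

(c) Suppose that, along a sequence, $q\to\infty$, $k\gamma_x/\sqrt q\to z$, and $w_x\to w$ with $w$ non-arithmetic. Then
$$\sqrt q\,p_t^i(x)\to\langle w,d_i\rangle\,\mathsf n_{\sigma(w)}(z).$$

The constants do not depend on $i$.

*Proof.* Parts (a) and (b) are trivial for bounded $k$, so let $k$ be large. Fix a small $r_2>0$. By (1), we may discard the event that $\|Y_{\rm e}\|$ or $\|Y_{\rm o}\|$ exceeds $r_2k$, since its probability $Ce^{-k/C}$ is absorbed in both bounds. On the remaining event, (2) shows that adding $i$ can change the status of $x$ only if
$$|T(W_S)|\le C,\qquad\text{and hence}\qquad\max(\|Y_{\rm e}\|,\|Y_{\rm o}\|)\ge k|\gamma_x|/C-1.\tag{5}$$
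For $r\le1$, each of these norms exceeds $kr/C-1$ with probability at most $C'e^{-kr^2/C'}$. This follows from (1) if $kr\ge2C$, and is trivial otherwise.

For (a), fix $S$. By Assumption 2.3(a), the first condition in (5) has $Q$-probability at most $C/k$. Averaging over the coalitions allowed by the second condition gives the bound.

For (b), suppose first that $|f_x(\mu^\star)|>\gamma_0$. Then the first condition in (5) is impossible, because $r_2$ is small. Otherwise, take a union bound over the half that satisfies the second condition. Condition on that half, and apply Lemma A.1(a) to the other half. This proves the first bound. The second follows because $Q(\bar\gamma_x\le\varepsilon)\le C\varepsilon$.

For (c), fix $\delta>0$. By (1) and (2),
$$|T(W_S+W_i)-T(W_S)-\langle w,d_i\rangle|\le\delta$$
except with probability $o(q^{-1/2})$. Up to this error, $p_t^i(x)$ lies between the two numbers
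$$\mathbb P_t\big(T(W_S)>-\langle w,d_i\rangle\pm\delta\big)-\mathbb P_t\big(T(W_S)>0\big).$$
Apply Lemma A.1(b) with $V=\bar W$, and let $\delta\to0$. ∎

**Lemma A.3 (Adverse examples).** Fix $i\ne j$, $\omega>0$, $t_1<1$ and a sequence $k_I\to\infty$. Put $\Delta_t=p_t^j-p_t^i$, and call $x$ *adverse* if $\langle w_x,d_j-d_i\rangle>\omega$. There is a constant $C_1$, depending only on the model, $\omega$ and $t_1$, such that:

(a) Every adverse $x$ satisfies $\Delta_t(x)\ge-C_1e^{-k/C_1}$ for all $t$.

(b) Along any sequence of adverse $x$ for which $\gamma_x\to0$ and $w_x$ has a non-arithmetic limit, eventually
$$\Delta_t(x)\ge\frac{e^{-C_1k\gamma_x^2}}{C_1\sqrt k}\qquad\text{for all }t\in[k_I/I,\,t_1].\tag{6}$$

*Proof.* In this proof, $S$ is drawn from $[I]\setminus\{i,j\}$, and constants may depend on $\omega$ and $t_1$. Conditioning on the presence of the other distinguished owner gives
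$$\Delta_t(x)=\mathbb P_t\big(T(W_S+W_j)>0\big)-\mathbb P_t\big(T(W_S+W_i)>0\big).\tag{7}$$
Except with probability $Ce^{-k/C}$, adding $W_i$ or $W_j$ changes $T$ by $g_i$ or $g_j$ respectively, up to an error of at most $\omega/4$. Since $g_j-g_i>\omega$,
$$\Delta_t(x)\ge\mathbb P_t\big(|T(W_S)+(g_i+g_j)/2|\le\omega/4\big)-Ce^{-k/C}.\tag{8}$$
This proves (a).

For (b), it suffices to consider an arbitrary sequence $t\in[k_I/I,t_1]$. We tilt the even owners by including owner $l$ with probability $t(1+\vartheta g_l)$. The mean of $Y_{\rm e}$ becomes $\vartheta H$, where $H=t\sum_{l\text{ even}}g_lW_l$ and $\|H\|\le Ck$. By (2), (F1) and Assumption 2.3(c),
$$\frac{d}{d\vartheta}T(\bar W+\vartheta H)\ge k/C\qquad(|\vartheta|\le1/C).$$
Hence $T(\bar W+\vartheta H)=0$ for some $\vartheta$ with $|\vartheta|\le C(|\gamma_x|+1/k)$. This $\vartheta$ tends to zero, so the tilted probabilities are valid.

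By Chebyshev's inequality, the event $\mathcal E=\{\|Y_{\rm e}-\vartheta H\|\le C\sqrt k\}$ has tilted probability at least $1/2$. Under $\mathbb P_t$, the likelihood ratio has second moment
$$\prod_{l\text{ even}}\Big(1+\frac{t\vartheta^2g_l^2}{1-t}\Big)\le e^{Ck\vartheta^2}.$$
The Cauchy–Schwarz inequality therefore gives $\mathbb P_t(\mathcal E)\ge e^{-Ck\gamma_x^2}/C$.

Uniformly on $\mathcal E$, the vector $V=\bar W+Y_{\rm e}$ satisfies $V/k\to W^\star$ and $|T(V)|\le C\sqrt k$. Take the least favorable outcome in $\mathcal E$, pass to a subsequence on which $T(V)/\sqrt{q_J}$ converges, and apply Lemma A.1(b) to the odd owners. The limit $z$ is bounded and $\sigma(w)\ge\sigma_0$. So the event in (8) eventually has conditional probability at least $1/(C\sqrt k)$ throughout $\mathcal E$.

Finally, the error term in (8) is negligible compared with $e^{-Ck\gamma_x^2}/\sqrt k$, because $k\to\infty$ and $\gamma_x\to0$. ∎

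**Lemma A.4 (Population contribution).** Let $\bar p_t=\mathbb E_Qp_t^i(x)$. Uniformly in $t\in[0,1]$,
$$|(1+k)\bar p_t-c_i|\le C(1+k)^{-1/2}+o(1/\log I).\tag{9}$$
There is a number $b_i$, depending only on the model and on $D_i$, such that whenever $K\to\infty$ with $K\le I$,
$$\int_0^K\bar p_{k/I}\,dk=c_i\log K+b_i+o(1).\tag{10}$$
Moreover, $\nabla A(\mu^\star)=\int w\,\Lambda(dw)$.

*Proof.* The first claim is the expansion of [1], applied to a fixed sequence of owners. We have $\bar p_t=\mathbb E_t[A(\mu_{S\cup\{i\}})-A(\mu_S)]$, and (2) holds with $A$ in place of $f_x$. For large $k$ this gives
$$|k\bar p_t-c_i|\le\frac Ck\big(1+\mathbb E_t\|W_S-kW^\star\|\big)+Cke^{-k/C}.$$
Now (1) and (F2) give (9). For bounded $k$, (9) is trivial.

For fixed $k$, the number $\bar p_{k/I}$ is a binomial mixture of the bounded averages in (F3). It converges to the corresponding Poisson mixture. By (9), the function $\bar p_{k/I}-c_i/(1+k)$ is the sum of a term bounded by $C(1+k)^{-3/2}$ and a term bounded by $o(1/\log I)/(1+k)$. Dominated convergence applies to the first term, and the integral of the second over $[0,I]$ is $o(1)$. This proves (10).

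Finally, for $e\in\mathcal H$ we have $f_x(\mu^\star+\varepsilon e)=f_x(\mu^\star)+\varepsilon\langle w_x,e\rangle+O(\varepsilon^2)$. Assumption 2.3(b) then gives
$$\frac{A(\mu^\star+\varepsilon e)-A(\mu^\star)}{\varepsilon}\to\iint\big(\mathbf 1\{\Gamma+\langle w,e\rangle>0\}-\mathbf 1\{\Gamma>0\}\big)\,d\Gamma\,\Lambda(dw)=\int\langle w,e\rangle\,\Lambda(dw).\qquad∎$$

**Lemma A.5 (Integration at the boundary).** Fix $B<\infty$. Let $h_I$ be uniformly bounded measurable functions on $\{x:|\Gamma_x|\le B\}$. Suppose that $h_I(x)\to h(\Gamma,w)$ along every sequence for which $(\Gamma_x,w_x)\to(\Gamma,w)$, with $\Gamma\ne0$ and $w$ non-arithmetic. Then
$$m\,\mathbb E_Q\big[h_I(x);\ |\Gamma_x|\le B\big]\to\int_{-B}^B\!\int h\,d\Lambda\,d\Gamma.$$

*Proof.* Restrict $mQ$ to $\{|\Gamma_x|\le B\}$, and take its image under $x\mapsto(\Gamma_x,w_x,h_I(x))$. By Assumption 2.3(b), the marginal of the first two coordinates converges to $d\Gamma\otimes\Lambda$, so these images are tight. Every point in the support of a subsequential limit is a limit of such triples. Hence each subsequential limit is carried by the graph of $h$, which determines it. ∎

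## B Additional Proofs

### B.1 Proof of Theorem 3.2

The density of $\pi_\eta$ with respect to $\xi_I$ is decreasing in $t$. Therefore
$$\pi_\eta(t_1,1]\le\xi_I(t_1,1].\tag{11}$$

**1. Proof of (a).** For $\eta<\eta'$, condition (C2) gives
$$Z_{\eta'}/Z_\eta=\int e^{-(\eta'-\eta)k/m^2}\,d\pi_\eta\to1.$$
Thus $Z_\eta\sim Z_1$ for every $\eta$. Fix $\delta>0$, $t_1<1$ and $R>1$. Set
$$\mathcal R=\{t\le t_1:\ R\le k\le m^2/R\},\qquad\nu=\int_{\mathcal R}\frac{\xi_I(dt)}{1+k}.$$
By (C1), (C2) and (11), we have $\limsup_I\pi_\eta(\mathcal R^c)\le\limsup_I\xi_I(t_1,1]$ for every $\eta$. Also $\pi_1(\mathcal R)\le\nu/Z_1\le e^{1/R}$.

For $t\in\mathcal R$, inequality (9) and the second moment bound in Lemma A.2(b) give
$$\mathbb E\Big|\frac{1+k}m\sum_ap_t^i(x_a)-c_i\Big|\le\frac{CR^{-1/4}}{\sqrt{1-t_1}}+o(1).$$
So the contribution of $\mathcal R$ to $\phi_i^\xi$ differs from $c_i\nu$, in $L^1$, by at most $\nu$ times this bound.

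With probability at least $1-C\delta$, every validation example has $|\Gamma_x|>\delta$. By Lemma A.2(a), the contribution of such examples over $\mathcal R^c$ has $L^1$ norm at most $CZ_\eta\pi_\eta(\mathcal R^c)$, where $\eta=\delta^2/C$.

Divide by $Z_1$. Let $I\to\infty$, then $R\to\infty$, then $t_1\to1$, and finally $\delta\to0$. This proves (a), and (a) implies consistency.

**2. Proof of (b).** By the failure of (C2), admissibility and (11), there are $\eta,R,\varepsilon>0$ and $t_1<1$ such that, along a subsequence,
$$\pi_\eta(\mathcal R)\ge\varepsilon,\qquad\text{where now }\mathcal R=\{t\le t_1:\ k\ge m^2/R\}.$$
Let $(i,j)$ be contested. Choose $\omega>0$ with $\Lambda\{\langle w,d_j-d_i\rangle>\omega\}>0$. Use Lemma A.3 with $k_I=m^2/R$, and choose $\delta>0$ with $C_1\delta^2\le\eta$.

Let $\mathcal A_I$ be the set of adverse $x$ that satisfy (6) and $|\Gamma_x|\le\delta$. Apply Lemma A.5 on $\{|\Gamma_x|\le\delta\}$ to
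$$h_I(x)=\mathbf 1_{\mathcal A_I}(x)\,\big(\langle w_x,d_j-d_i\rangle-\omega\big)_+.$$
By Lemma A.3(b), the limit function is $(\langle w,d_j-d_i\rangle-\omega)_+$. Hence $\liminf_ImQ(\mathcal A_I)>0$.

On $\mathcal R$ we have $1/(m\sqrt k)\ge1/(\sqrt R\,(1+k))$. So each validation example in $\mathcal A_I$ contributes to $\phi_j^\xi-\phi_i^\xi$ at least
$$\frac1m\int_{\mathcal R}\frac{e^{-\eta k/m^2}}{C_1\sqrt k}\,d\xi_I-\frac{C_1}m\int e^{-k/C_1}\,d\xi_I\ \ge\ \Big(\frac{\varepsilon}{C_1\sqrt R}-O(1/m)\Big)Z_\eta.$$

Choose $B\ge\delta$ so large that Lemma A.2(a) gives
$$\int\mathbb E_Q\big[|\Delta_t(x)|;\ |\Gamma_x|>B\big]\,\xi_I(dt)\le CZ_\eta.$$
Fix an integer $n_0$. Consider the event that exactly $n_0$ validation examples lie in $\mathcal A_I$ and all others have $|\Gamma_x|>B$. Its probability is at least
$$\binom m{n_0}Q(\mathcal A_I)^{n_0}(1-CB/m)^{m-n_0},$$
which is bounded away from zero.

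Given this event, Markov's inequality shows that the other examples contribute at most $4CZ_\eta$ in absolute value, with probability at least $1/2$. The constant $C$ does not depend on $n_0$. Taking $n_0$ large therefore forces $\phi_j^\xi>\phi_i^\xi$, which proves (b).

**3. Proof of (c).** Each owner holds one point $z_j$, uniform on $[0,1]$, and $\varphi(z)=(z,z^2)$. A validation example is $x=(\zeta,y)$, where $\zeta$ is uniform on $[0,1]$ and $y\in\{-1,1\}$ is independent of $\zeta$, with $Q(y=1)=2/3$. Off the arc $\varphi([0,1])$, put
$$f_x(\mu)=y\,(\mu^{(1)}-\zeta),$$
where $\mu^{(1)}$ is the first coordinate. Let $E\subset[0,1]$ be a Borel set such that both $E$ and its complement have positive measure in every interval. On the arc, put $f_x(\varphi(z))=1$ for $z\in E$, and $f_x(\varphi(z))=-1$ otherwise. Almost surely, no coalition of two or more owners has its embedding on the arc.

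The point $\mu^\star=(1/2,1/3)$ is off the arc, and all assumptions hold, with
$$\Lambda=\tfrac23\delta_{(1,0)}+\tfrac13\delta_{(-1,0)},\qquad c_i=\tfrac13\big(z_i-\tfrac12\big).$$
Every pair with $c_i>c_j$ is contested. Together with (b), this shows that (C2) is necessary for consistency.

Now suppose that $\pi_\eta(k\le R)\ge\varepsilon$ along a subsequence. For every $\delta>0$, there are almost surely owners with $z_j\in E$, $z_i\notin E$ and $0<z_i-z_j<\delta$. For these owners $c_i>c_j$. The term $S=\emptyset$ in (7) contributes to $\phi_j^\xi-\phi_i^\xi$ the amount
$$\int(1-t)^{I-2}\,\xi_I(dt)\ge e^{-2R}\varepsilon Z_\eta.$$

Let $\Delta_t'=\Delta_t-(1-t)^{I-2}$ be the rest. Exchanging $i$ and $j$ moves the threshold by at most $\delta/(1+|S|)$, so $\mathbb E_Q|\Delta_t'|\le C\delta/(1+k)$. For a large fixed $B$, Lemma A.2(a) also gives
$$\mathbb E_Q\big[|\Delta_t'|;\ |\Gamma_x|>B\big]\le\frac{Ce^{-2\eta k/m^2}}{1+k}.$$
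The geometric mean of these two bounds integrates to $C\sqrt\delta\,Z_\eta$.

The event that all validation examples have $|\Gamma_x|>B$ has probability bounded away from zero. If $\delta$ is small, then given this event, Markov's inequality yields $\phi_j^\xi>\phi_i^\xi$ with probability at least $1/2$. ∎

### B.2 Proof of Theorem 4.2

For $0<s<t\le1$, integration by parts gives
$$M(s,t):=\int_{[0,t]}\frac{\xi(dr)}{s+r}=\frac{\xi[0,t]}{s+t}+\int_0^t\frac{\xi[0,r]}{(s+r)^2}\,dr.$$
Hence
$$G(s,t)/4\le M(s,t)\le\rho(s)+\rho(t)+G(s,t).\tag{12}$$

**1. Flatness is sufficient.** Put $s=1/I$, $\kappa=m^2/I$ and $t_0=\min(\kappa,1)$, so that $t_0/s\to\infty$. By (12),
$$IZ_\eta\ge e^{-\eta}G(s,t_0)/4.$$
For fixed $R\ge1$, flatness gives $I\xi[0,Rs]=R\rho(Rs)=o(G(s,t_0))$. This proves (C1).

Fix $0<\varepsilon\le1$. For large $I$ and all $t\in[t_0,1]$, flatness gives
$$t\,\partial_tG(s,t)=\rho(t)\le\varepsilon G(s,t).$$
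Integrating this inequality yields $\rho(t)\le\varepsilon G(s,t_0)\,t/t_0$. Therefore
$$IZ_\eta\int\frac k{m^2}\,d\pi_\eta\le\frac1\kappa\int e^{-\eta r/\kappa}\,\xi(dr)\le\sum_{l\ge1}le^{-\eta(l-1)}\rho\big(\min(l\kappa,1)\big)\le\varepsilon G(s,t_0)\sum_{l\ge1}l^2e^{-\eta(l-1)}.$$
Since $\varepsilon$ is arbitrary, (C2) follows.

**2. Flatness is necessary.** Take any sequence with $t/s\to\infty$, and put $I=\lceil1/s\rceil$ and $m=\lceil\sqrt{tI}\rceil$. After passing to a subsequence, these pairs extend to a sequence $m_I\to\infty$. By Theorem 3.2, conditions (C1) and (C2) hold for it.

Since $tI\le m^2\le4tI$, condition (C2) gives $\pi_1[0,t]\to1$. The probability measure $\xi(dr)/((s+r)M(s,t))$ on $[0,t]$ therefore has a bounded density with respect to $\pi_1$. Under this measure, $r/s\to\infty$ and $r/t\to0$ in probability. Consequently,
$$\rho(s)\le2\int_{[0,s]}\frac{\xi(dr)}{s+r}=o(M(s,t)),\qquad\rho(t)=\int_{[0,t]}\frac{s+r}t\,\frac{\xi(dr)}{s+r}=o(M(s,t)).$$
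By (12), $\rho(s)+\rho(t)=o(G(s,t))$ along the subsequence. The original sequence was arbitrary, so $\xi$ is flat. ∎

### B.3 Proof of Corollary 4.3

For Beta$(\alpha,\beta)$ we have $\xi[0,t]\asymp t^\beta$. The case $\beta=1$ is therefore flat. If $\beta<1$, then $Z_1\le CI^{-\beta}$, and the range $k\le1$ contributes at least $I^{-\beta}/C$ to $Z_1$. So (C1) fails.

Consider next the Banzhaf value and the case $\beta>1$. If $m^2/I\to\infty$, then (C2) is immediate. Condition (C1) holds because $Z_\eta\ge1/(CI)$ and $\xi[0,R/I]=o(1/I)$.

Otherwise, $m^2\le CI$ along a subsequence. For the Banzhaf value $k=I/2$, so (C2) fails. For $\beta>1$, put $t_0=\min(1,m^2/I)$. Then
$$Z_1\ge\frac{t_0^{\beta-1}}{CI},\qquad\int_0^{\varepsilon t_0}\frac{\xi(dt)}{It}\le\frac{C(\varepsilon t_0)^{\beta-1}}I.$$
Hence $\pi_1[0,\varepsilon t_0]\le C\varepsilon^{\beta-1}$, and (C2) fails again. In both cases Theorem 3.2(b) applies.

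For leave-one-out, $\phi_i^\xi-\phi_j^\xi=m^{-1}\sum_aU(x_a)$, where
$$U(x)=\mathbf 1\{f_x(\mu_{[I]\setminus\{j\}})>0\}-\mathbf 1\{f_x(\mu_{[I]\setminus\{i\}})>0\}.$$
The function $U$ vanishes unless $|\gamma_x|\le C/I$, so $Q(U\ne0)\le C/I$. By (9), $I\,\mathbb E_QU\to c_i-c_j$. The variance of $I(\phi_i^\xi-\phi_j^\xi)$ is at most $CI/m$, which gives consistency when $m/I\to\infty$. Otherwise, the probability of a tie is at least $(1-C/I)^m$, and this is bounded away from zero along a subsequence. ∎

### B.4 Proof of Theorem 5.1

**1. Change of variables.** Put $\kappa=m^2/I$ and $k=m^2u/(1+\kappa u)$ for $0<u<\infty$. Then $q=m^2u/(1+\kappa u)^2$ and $k\gamma_x/\sqrt q=\sqrt u\,\Gamma_x$. We obtain
$$I\phi_i=\sum_{a=1}^m\Psi(x_a),\qquad\Psi(x)=\int_0^\infty\psi_u(x)\,du,\qquad\psi_u(x)=\frac{\sqrt q\,p_t^i(x)}{\sqrt u\,(1+\kappa u)}.$$
Let $\bar\Gamma_x=m\bar\gamma_x$. Lemma A.2(b) and the inequality $e^{-y}\le1/(1+y)$ give
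$$|\psi_u(x)|\le\frac{C}{\sqrt u\,(1+\kappa u+\bar\Gamma_x^2u)},\qquad|\Psi(x)|\le\frac{C}{\sqrt{\kappa+\bar\Gamma_x^2}}.\tag{13}$$
Since $mQ(\bar\Gamma_x\le B)\le CB$ for all $B>0$, it follows that
$$m\,\mathbb E_Q\Psi^2\le\frac C{\sqrt\kappa},\qquad m\,\mathbb E_Q\big[\bar\Gamma_x^{-2};\ |\Gamma_x|>B\big]\le\frac CB\quad(m\ge B).\tag{14}$$
If $\kappa\to\infty$, the variance of $I\phi_i$ tends to zero. Its mean is given by (10) with $K=I$. This proves (a).

**2. Examples near the boundary.** Now let $\kappa\to\lambda^2<\infty$, and write $g=\langle w,d_i\rangle$. Suppose $(\Gamma_x,w_x)\to(\Gamma,w)$ with $\Gamma\ne0$ and $w$ non-arithmetic. For each fixed $u$, Lemma A.2(c) gives
$$\psi_u(x)\to\frac{g\,\mathsf n_{\sigma(w)}(\sqrt u\,\Gamma)}{\sqrt u\,(1+\lambda^2u)}.\tag{15}$$
By (13) and dominated convergence, $\Psi(x)\to gK_\lambda(\Gamma,w)$.

Apply Lemma A.5 to $e^{\mathrm is\Psi}-1$. The characteristic function of $\sum_a\Psi(x_a)\mathbf 1\{|\Gamma_{x_a}|\le B\}$ then converges to
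$$\exp\int_{-B}^B\!\int\big(e^{\mathrm isgK_\lambda}-1\big)\,d\Lambda\,d\Gamma.$$
This is the characteristic function of the Poisson sum in $\langle\Xi_{\lambda,B},d_i\rangle$.

**3. The remaining examples.** By (13) and (14), their total contribution has variance at most $C/B$. Its mean is
$$\int_0^1m\,\mathbb E_Q\psi_u\,du-\int_0^1m\,\mathbb E_Q\big[\psi_u;|\Gamma_x|\le B\big]\,du+\int_1^\infty m\,\mathbb E_Q\big[\psi_u;|\Gamma_x|>B\big]\,du.\tag{16}$$
Put $\chi(u)=\log(u/(1+\lambda^2u))$. By (10), the first term of (16) equals $c_i(\log m^2+\chi(1))+b_i+o(1)$.

Let $R_B=\sigma(w)^2N^2/B^2$, where $N$ is standard normal. The limit in (15) integrates to $g\Pr(R_B\le u)\chi'(u)$ over $|\Gamma|\le B$, and to $g\Pr(R_B>u)\chi'(u)$ over $|\Gamma|>B$.

We may pass to the limit in the last two terms of (16) by Lemma A.5. Indeed, by (13) and (14), their integrands are dominated by $CBu^{-1/2}$ and $Cu^{-3/2}/B$ respectively. Moreover, the region $|\Gamma_x|>B'$ contributes at most $C/B'$ to the last term. These two terms therefore converge to
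$$\int g\Big(-\int_0^1\Pr(R_B\le u)\,d\chi(u)+\int_1^\infty\Pr(R_B>u)\,d\chi(u)\Big)d\Lambda=\int g\,\big(\mathbb E\chi(R_B)-\chi(1)\big)\,d\Lambda.$$
Since $\int g\,d\Lambda=c_i$, the mean (16) equals
$$c_i\log m^2+b_i+\int g\,\mathbb E\chi(R_B)\,d\Lambda+o(1).$$
Using $\mathbb E\log N^2=-\gamma_E-\log2$, we have, uniformly on the support of $\Lambda$,
$$\mathbb E\chi(R_B)=-\log\frac{2e^{\gamma_E}B^2}{\sigma(w)^2}+O(B^{-2}).\tag{17}$$

**4. Conclusion.** For $B<B'$,
$$\int_{B<|\Gamma|\le B'}K_\lambda\,d\Gamma=\mathbb E\chi(R_B)-\mathbb E\chi(R_{B'}).$$
By (17), the increment $\Xi_{\lambda,B'}-\Xi_{\lambda,B}$ therefore has mean $O(B^{-2})$. Its variance is $O(1/B)$, because $K_\lambda\le1/|\Gamma|$. So $\Xi_\lambda$ exists.

For each $B$, Steps 2 and 3 write $I\phi_i-c_i\log m^2-b_i$ as a sum of two variables. The first converges in law to $\langle\Xi_{\lambda,B},d_i\rangle+O(B^{-2})$. The second is centered and has variance at most $C/B$. Letting $B\to\infty$ proves (b) for one owner. The same argument applies to linear combinations of owners, which gives joint convergence.

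For $\lambda=0$, the limit is infinitely divisible, with no Gaussian part and with jumps $g/|\Gamma|$. Its Lévy density is $2s^{-2}\int g_+\,d\Lambda$ for $s>0$, and $2s^{-2}\int g_-\,d\Lambda$ for $s<0$. This is a 1-stable law with scale $\pi\int|g|\,d\Lambda$. The two tails balance when $c_i=\int g\,d\Lambda=0$, which proves (c). The final assertion follows by passing to subsequences on which $m/\sqrt I$ converges in $[0,\infty]$. ∎

### B.5 Proof of Proposition 2.4

Let $\mathcal H$ be a Sobolev Hilbert space on $\Theta$ that embeds in $C^5(\Theta)$, and put $\varphi(z)=L(\cdot,z)$. A similar embedding of the loss gradient is used in [5]. Then $\varphi$ is bounded, $\mu_S$ is the empirical risk of $S$, and $\mu^\star$ is the population risk. Let $\theta(\mu)$ be a measurable selection of a minimizer, and set
$$f_{(\zeta,y)}(\mu)=y\,\mathsf s(\theta(\mu),\zeta).$$

For $\mu$ near $\mu^\star$, every minimizer is close to $\theta^\star$. By the implicit function theorem, the minimizer is then unique and $C^3$ in $\mu$, with first and second derivatives bounded on a small ball. Its derivative at $\mu^\star$ is $h\mapsto-H^{-1}\nabla h(\theta^\star)$, where $H$ is the population Hessian. This gives the required smoothness of $f_x$.

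Use a finite partition of unity on the support of the validation features. We may arrange that, on each piece and for $\theta$ near $\theta^\star$, the score is either bounded away from zero or can replace one coordinate of $\zeta$. In the new coordinates, the validation density is compactly supported and $C^2$ jointly in $\theta$ and the coordinates. It follows that population accuracy is $C^2$ in $\theta$, and that Assumptions 2.3(a,b) hold. The measure $\Lambda$ is the image under $(\zeta,y)\mapsto w_{(\zeta,y)}$ of surface measure on the decision surface, weighted by the joint validation density divided by $\|\nabla_\zeta\mathsf s\|$.

For logistic regression, $\mathsf s(\theta,\zeta)=\theta^\top\tilde\zeta$ with $\tilde\zeta=(1,\zeta)$, and
$$\langle w_x,d_1\rangle=-\frac y{\bar n}\,\tilde\zeta^\top H^{-1}\sum_{z\in D_1}\nabla_\theta L(\theta^\star,z).$$
For $e\ne0$ and $y=\pm1$, the function $\zeta\mapsto e^\top\tilde\zeta/(1+\exp(y\theta^{\star\top}\tilde\zeta))$ is analytic. It is nonconstant because the slope of $\theta^\star$ is nonzero. Hence $e^\top\sum_{z\in D_1}\nabla_\theta L(\theta^\star,z)$ has no atoms, and every $w_x$ is non-arithmetic. The second moment matrix of this gradient sum is also positive definite. Since $\|\tilde\zeta\|\ge1$, the quantity $\sigma(w_x)$ is bounded away from zero. This proves Assumption 2.3(c). ∎
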